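# INTERIOR SMOOTHING WITH BIAS OF MINIMAL ORDER OVER EVERY CONVEX CLASS CLOSED UNDER AFFINE CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

Abstract:

- Call a convex set of continuous functions on a cube a smoothness class if it is closed under composition with affine contractions of the cube. One explicit linear smoother is shown to have, up to constant factors in bias and variance, the least bias compatible with its variance on all such classes at once. The constants do not depend on the class. The result holds in the central part of the cube, for Gaussian errors, design densities bounded above and below, and variances between the orders $\sigma^2/n$ and $\sigma^2/\log n$. In both regression and autoregression, the pointwise minimax risk of every nondegenerate class is then determined by polynomial approximation, as long as it is at most of order $\sigma/\sqrt{\log n}$. For symmetric classes a single data-driven estimator attains the order of the uniform minimax risk, whenever that risk is small compared with $\sigma$. At an endpoint of an interval no universal kernel exists.

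Key-Words:

- *nonparametric regression; autoregression; minimax bias; flat-top kernel; Fourier transform.*

AMS Subject Classification:

- 62G08, 62C20, 41A17.

## 1. INTRODUCTION

Consider observations $Y_i=r(X_i)+\epsilon_i$, $i=1,\dots,n$, where $X_i\in\mathbb R^d$ and the unknown function $r$ is to be estimated inside the cube $I=[-1,1]^d$. The design points may be i.i.d., or they may be produced by the responses, as in the autoregression $X_i=(Y_{i-1},\dots,Y_{i-d})$. A linear smoother estimates $r(x)$ by a noisy version of

$$\int_I w(u)\,r(u)\,du. \tag{1.1}$$

Its variance is of order $\|w\|_2^2/n$. Its bias depends on how well the weights $w$ suit the smoothness of $r$.

McMurry and Politis [16] sought weights whose bias is limited by the unknown function alone. For $d=1$ they equipped the Nadaraya–Watson estimator with a flat-top kernel, in the sense of Politis and Romano [19]. They obtained variance $O(1/(nh))$ and bias $o(h^k)$ whenever $r$ and the design density have $k$ continuous derivatives near $x$, whatever the value of $k$. Counting derivatives is only one way to measure smoothness, however. It is natural to ask whether some smoother is minimally biased in the literal sense: no competitor of the same variance does substantially better, whichever notion of smoothness is adopted.

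For one fixed convex class, the best trade-off between bias and variance is known from Ibragimov and Khasminskii [13], Donoho [8] and Low [15]. The optimal weights solve a convex program determined by the class, and that theory does not relate the solutions for different classes. Explicit answers are available for particular scales, such as Hölder classes (Stone [23, 24], Armstrong and Kolesár [1], Derumigny and Schmidt-Hieber [6]) and analytic classes (Golubev, Levit and Tsybakov [11]). Their lower bounds use perturbations built for the scale at hand. Closer in spirit are Devroye [7], who compares superkernels with other kernels asymptotically, and Juditsky and Nemirovski [14], who mimic an unknown filter by a nonlinear procedure at a logarithmic cost.

In this paper the question is answered, up to constants, for every convex class $\mathcal F$ that is closed under affine contractions of $I$. Let $\mathcal E_m(\mathcal F)$ be the worst error in approximating members of $\mathcal F$ on $[-1/2,1/2]^d$ by polynomials of degree less than $m$. Suppose that $x\in[-1/4,1/4]^d$, the errors are $N(0,\sigma^2)$, and the design density is bounded above and below. We show that every estimator with variance of order $\sigma^2m^d/n$, linear or not, has maximal bias at least a constant times $\mathcal E_{Cm}(\mathcal F)$. One local polynomial smoother, which does not depend on $\mathcal F$, matches this bound. Under mild conditions on the size of $\mathcal F$, the pointwise minimax risk is therefore within constant factors of

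$$\min_{m\ge1}\Big\{\mathcal E_m(\mathcal F)+\sigma\sqrt{m^d/n}\Big\}. \tag{1.2}$$

For symmetric classes and uniform loss on $[-1/4,1/4]^d$, the same holds with $m^d\log(2m)$ in place of $m^d$, and one adaptive estimator serves for all classes. These statements are nonasymptotic, and they require no smoothness of the design density. To our knowledge, no earlier result gives one linear smoother that is optimal over all of these classes, even for $d=1$.

Section 2 presents the analytic inequality on which the results rest, and Section 3 defines the estimator. Independent data are treated in Section 4 and dependent data in Section 5. Section 6 shows that universality fails at the edge of the design. All proofs are in Section 7.

## 2. SMOOTHNESS CLASSES

Write $I_t:=[-t,t]^d$, so that $I=I_1$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm for Lebesgue measure.

**Definition 2.1.** A *zoom* is an affine map $\varphi:I\to I$, possibly singular, with $|\varphi(u)-\varphi(v)|\le|u-v|$. A *smoothness class* is a nonempty convex set $\mathcal F$ of real continuous functions on $I$ such that $r\circ\varphi\in\mathcal F$ for every $r\in\mathcal F$ and every zoom $\varphi$. It is *symmetric* if $\mathcal F=-\mathcal F$.

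The definition asks only that neither averaging nor magnifying should make a function rougher. Each of the following is a smoothness class:

- the functions whose $k$th directional derivatives are bounded by $M_k$, for $k$ in any set of integers and any numbers $M_k\ge 0$, which includes Gevrey, quasianalytic and analytic classes;
- the functions whose $k$th differences with step $u$ are bounded by a given nonnegative nondecreasing function of $|u|$;
- the convex functions with a given Lipschitz constant;
- the mixtures $\int\cos(\xi\cdot u+\theta)\,d\mu(\xi,\theta)$ with $\int \omega(|\xi|)\,d|\mu|\le1$, for any nondecreasing $\omega\ge1$;
- for $d=1$, the Sobolev classes $\|r^{(k)}\|_p\le M$ with $k,p\ge1$.

Sums, nonempty intersections and convex hulls of unions give further examples. Every continuous function lies in a smallest smoothness class, the convex hull of its zooms.

Let $\mathcal P_m$ be the polynomials of total degree less than $m$, and define

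$$\mathcal E_m(g):=\inf_{P\in\mathcal P_m}\sup_{I_{1/2}}|g-P|,\qquad \mathcal E_m(\mathcal F):=\sup_{r\in\mathcal F}\mathcal E_m(r).$$

For $x\in I$ and real $w\in L^2(I)$, the largest bias of (1.1) over the zooms of $g$ is

$$b_w(g):=\sup_\varphi\Big|g(\varphi(x))-\int_Iw(u)\,g(\varphi(u))\,du\Big|.$$

Our main analytic result says that this quantity can be small only if $g$ is close to a polynomial, whose degree is determined by the variance of the weights.

**Theorem 2.1.** *There is a constant $C$, depending only on $d$, such that for every $x\in I$, every $w\in L^2(I)$ and every continuous $g$ on $I$,*

$$\mathcal E_m(g)\le C\,b_w(g)\qquad\text{for all integers } m\ge C\big(1+\|w\|_2^2\big)^{1/d}. \tag{2.1}$$

No moment or regularity condition is placed on $w$, and the size of $g$ does not appear. The following dual form will supply all of our statistical lower bounds.

**Corollary 2.1.** *Let $\mathcal F$ be a smoothness class, $x\in I$, and $b,V\ge0$. Suppose that*

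$$g(x)\le b+\sqrt V\,\|g\|_2\qquad\text{for all } g\in\mathcal F-\mathcal F. \tag{2.2}$$

*Then $\mathcal E_m(\mathcal F)\le Cb$ for all $m\ge C(1+V)^{1/d}$, where $C$ depends only on $d$.*

**Remark 2.1.** For a fixed averaging operator, related results are the comparison theorems of Boman and Shapiro [3], the Whitney type inequalities of Brudnyi and Gopengauz [4], and the local two-circles theorem of Berenstein and Gay [2]. The idea of dividing Fourier transforms comes from this tradition. The feature of (2.1) that matters here is its uniformity in $w$.

**Remark 2.2.** When $d\ge2$, zooms cannot be restricted to similarities. If $x=0$ and $w$ is the uniform density on the unit ball, every harmonic polynomial would then have $b_w(g)=0$. One consequence of admitting singular zooms is that multivariate Sobolev balls with $p<\infty$ are not covered by Definition 2.1.

## 3. BACKGROUND AND NOTATION

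The letters $c$ and $C$ denote positive constants whose values may change. They depend only on $d$ and, in statements about data, on the quantities $f_0,f_1,\ell,\alpha$ introduced below. When $r$ ranges over a class of functions on $I$, its values outside $I$ are held fixed. We write $\|g\|_*:=\sup_{I_{1/4}}|g|$.

Fix an integer $m\ge1$, put $N:=300\,dm$, and partition $I_{1/2}$ into $N^d$ cubes $Q$ of side $1/N$, called cells. Let $z_Q$ be the center of $Q$, let $n_Q$ be the number of design points in $Q$, and let $n_m:=\min_Qn_Q$. The means of $Y_i$, $\epsilon_i$ and $g(X_i)$ over the indices with $X_i\in Q$ are denoted by $\bar Y_Q$, $\bar\epsilon_Q$ and $\bar g_Q$. For $x\in I_{1/4}$, define

$$\omega_Q(x):=\prod_{l=1}^d\big(1+m|z_{Q,l}-x_l|\big)^{-2},\qquad \pi_Q(x):=\frac{\omega_Q(x)}{\sum_{Q'}\omega_{Q'}(x)}.$$

When $n_m\ge1$, the estimator is

$$\hat r_m(x):=\hat P_x(x),\qquad \hat P_x:=\arg\min_{P\in\mathcal P_m}\sum_Q\pi_Q(x)\big(\bar Y_Q-\bar P_Q\big)^2. \tag{3.1}$$

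This is a binned local polynomial fit with heavy tailed weights of bandwidth $1/m$, in which the degree grows as the bandwidth shrinks. Localized polynomial kernels whose accuracy does not saturate are familiar in approximation theory; see Mhaskar [17]. The form (3.1) is convenient because its error can be bounded for each realization of the data.

**Lemma 3.1.** *If $n_m\ge1$, then $\hat P_x$ is unique and linear in the responses. With $C_1:=3(100\sqrt d)^d$, for all $x\in I_{1/4}$,*

$$|\hat r_m(x)-r(x)|\le C_1\Big[\mathcal E_m(r)+\Big(\sum_Q\pi_Q(x)\,\bar\epsilon_Q^{\,2}\Big)^{1/2}\Big]. \tag{3.2}$$

The numerical constants were chosen to shorten the proofs and are not proposed for practical use.

## 4. MINIMAL BIAS FOR I.I.D. DATA

We begin with independent observations. Bias and variance are computed conditionally on the design $\mathbf X=(X_1,\dots,X_n)$. The design density may be unknown and discontinuous.

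**Assumption 1.** The $X_i$ are i.i.d. with a density that is at least $f_0>0$ on $I_{1/2}$ and at most $f_1$ on $I$.

A comparison with nonlinear estimators requires a specific error distribution.

**Assumption 2.** The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design.

**Lemma 4.1.** *Under Assumptions 1 and 2, outside a set of designs of probability at most $Cm^d\exp(-cn/m^d)$, the estimator $\hat r_m$ is defined, and for every $r$ and every $x\in I_{1/4}$,*

$$\big|E[\hat r_m(x)\,|\,\mathbf X]-r(x)\big|\le C_1\mathcal E_m(r),\qquad \operatorname{var}[\hat r_m(x)\,|\,\mathbf X]\le C\sigma^2m^d/n.$$

No estimator can improve substantially on this pair of bounds, on any smoothness class.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $x\in I_{1/4}$ and $v\ge\sigma^2/n$, and put $m:=\lceil C_2(nv/\sigma^2)^{1/d}\rceil$, where $C_2$ is a suitable constant depending only on $d$ and $f_1$. Let $\mathcal F$ be any smoothness class. Let $T$ be any estimator such that, on a set of designs of probability at least $1/2$,*

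$$\sup_{r\in\mathcal F}\operatorname{var}_r[T\,|\,\mathbf X]\le v,\qquad \sup_{r\in\mathcal F}\big|E_r[T\,|\,\mathbf X]-r(x)\big|\le b.$$

*Then $\mathcal E_m(\mathcal F)\le Cb$. Consequently, outside the exceptional set of Lemma 4.1,*

$$\operatorname{var}[\hat r_m(x)\,|\,\mathbf X]\le Cv,\qquad \sup_{r\in\mathcal F}\big|E_r[\hat r_m(x)\,|\,\mathbf X]-r(x)\big|\le Cb. \tag{4.1}$$

**Remark 4.1.** The competitor $T$ may be designed with full knowledge of $\mathcal F$, whereas $\hat r_m$ is the same for all classes. The exceptional probability is as small as desired when $v\le c\sigma^2/\log(2n)$ with $c$ small.

## 5. DEPENDENT DATA AND NONPARAMETRIC AUTOREGRESSION

In an autoregression the design carries information about the errors, so conditioning on it is no longer useful. Inequality (3.2) does not require conditioning. We now drop Assumptions 1 and 2, and at first restrict only the errors.

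**Assumption 3.** There is a filtration $(\mathcal G_i)_{i\ge0}$ such that $X_i$ is $\mathcal G_i$-measurable, $\epsilon_i$ is $\mathcal G_{i+1}$-measurable, and $E[\exp(t\epsilon_i)\,|\,\mathcal G_i]\le\exp(\sigma^2t^2/2)$ for all real $t$.

Adaptive kernel estimation under martingale conditions of this kind was studied by Delattre and Gaïffas [5]. We select $m$ by the method of Goldenshluger and Lepski [10]. Fix $\alpha\in(0,1/4]$. Let $\mathcal M$ be the set of $m\in\{1,2,4,\dots\}$ with $n_m\ge1$, the partitions being nested. For $m\in\mathcal M$, put

$$t_m:=\sigma\sqrt{\frac{8}{n_m}\log\frac{8n}{\alpha n_m}},\qquad \Gamma(m):=\max_{m'\in\mathcal M,\ m'\ge m}\big(\|\hat r_m-\hat r_{m'}\|_*-2C_1t_{m'}\big)_++2C_1t_m.$$

Let $\tilde r:=\hat r_{\hat m}$, where $\hat m$ minimizes $\Gamma$, and let $\tilde r:=0$ if $\mathcal M$ is empty. Apart from the data, $\tilde r$ uses only $\sigma$ and $\alpha$.

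**Lemma 5.1.** *Under Assumption 3, with probability at least $1-\alpha/2$,*

$$\|\tilde r-r\|_*\le5C_1\big[\mathcal E_m(r)+t_m\big]\qquad\text{for all } m\in\mathcal M.$$

To turn this into a rate, every cell must be visited often enough. Below, $|S|$ is the Lebesgue measure of $S$.

**Assumption 4.** There are an integer $\ell\ge1$ and $f_0>0$ such that $P[X_{i+\ell}\in S\,|\,\mathcal G_i]\ge f_0|S|$ for all $i\ge0$ and all Borel sets $S\subset I_{1/2}$.

**Lemma 5.2.** *Under Assumption 4, $P[n_m<cn/m^d]\le Cm^d\exp(-cn/m^d)$.*

The last assumption is needed only for lower bounds.

**Assumption 5.** The conditional law of $X_i$ given the earlier observations does not depend on $r$. Given those observations and $X_i$, the error $\epsilon_i$ is $N(0,\sigma^2)$. Finally, $P[X_i\in S]\le f_1|S|$ for all Borel sets $S\subset I$.

**Remark 5.1.** Assumptions 1 and 2 imply Assumptions 3–5 with $\ell=1$. Assumptions 3–5 also hold for the autoregression

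$$Y_i=r(Y_{i-1},\dots,Y_{i-d})+\epsilon_i$$

if $|r|\le M$ on $\mathbb R^d$ and the errors and initial values are i.i.d. $N(0,\sigma^2)$. Multiplying $d$ successive transition densities shows that one may take $\ell=d$, $f_1=(2\pi\sigma^2)^{-d/2}$ and $f_0=f_1\exp(-d(M+1)^2/(2\sigma^2))$.

Let $\mathcal R_n(\mathcal F,x)$ be the infimum of the numbers $\rho$ for which some estimator $T$ satisfies

$$\sup_{r\in\mathcal F}P_r\big[|T-r(x)|>\rho\big]\le\alpha.$$

Define $\mathcal R_n^*(\mathcal F)$ in the same way for the loss $\|T-r\|_*$. These minimax risks will be compared with

$$\psi_n(\mathcal F):=\min_{m\ge1}\Big\{\mathcal E_m(\mathcal F)+\sigma\sqrt{\frac{m^d}{n}}\Big\},\qquad \psi_n^*(\mathcal F):=\min_{m\ge1}\Big\{\mathcal E_m(\mathcal F)+\sigma\sqrt{\frac{m^d\log(2m)}{n}}\Big\}.$$

Call $\mathcal F$ *nondegenerate* if it contains two constant functions that differ by at least $\sigma/\sqrt n$. Constant maps are zooms, so any fixed class with more than one member is nondegenerate for all large $n$.

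**Theorem 5.1.** *Let $\mathcal F$ be a nondegenerate smoothness class and let $x\in I_{1/4}$. Suppose that Assumptions 3–5 hold, with the same constants, for all $r\in\mathcal F$. Then $\mathcal R_n(\mathcal F,x)\ge c\,\psi_n(\mathcal F)$. If $\psi_n(\mathcal F)\le c\sigma/\sqrt{\log(2n)}$, then*

$$c\,\psi_n(\mathcal F)\le\mathcal R_n(\mathcal F,x)\le C\psi_n(\mathcal F), \tag{5.1}$$

*and the upper bound is attained by $\hat r_m(x)$, with $m$ the minimizer in $\psi_n(\mathcal F)$.*

For uniform loss, not even $m$ has to be known.

**Theorem 5.2.** *Let $\mathcal F$ be a symmetric nondegenerate smoothness class. Suppose that Assumptions 3–5 hold, with the same constants, for all $r\in\mathcal F$. Then $\mathcal R_n^*(\mathcal F)\ge c\,\psi_n^*(\mathcal F)$. If $\psi_n^*(\mathcal F)\le c\sigma$, then*

$$\sup_{r\in\mathcal F}P_r\big[\|\tilde r-r\|_*>C\psi_n^*(\mathcal F)\big]\le\alpha. \tag{5.2}$$

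*Thus the single estimator $\tilde r$ is minimax on all such classes, up to a factor that does not depend on the class.*

**Remark 5.2.** If $\mathcal E_m(\mathcal F)\asymp m^{-s}$, the two theorems give the rates $n^{-s/(2s+d)}$ and $(\log n/n)^{s/(2s+d)}$ of Stone [23, 24]. If $-\log\mathcal E_m(\mathcal F)\asymp m^\gamma$ for large $m$, the pointwise rate is $(\log n)^{d/(2\gamma)}/\sqrt n$, and the uniform rate is larger by the factor $\sqrt{\log\log n}$. No regular behavior of $\mathcal E_m(\mathcal F)$ is required, and $\mathcal F$ may change with $n$.

For a fixed class, the condition $\psi_n^*(\mathcal F)\le c\sigma$ holds for large $n$ whenever $\mathcal E_m(\mathcal F)\to0$. Otherwise the lower bound shows that the minimax risk does not tend to zero.

**Remark 5.3.** Strong mixing can replace Assumption 4 in the upper bounds, provided the minimizing $m$ satisfies $m^{2d}\le cn$. Suppose the design is stationary, with summable strong mixing coefficients and a density at least $f_0$ on $I_{1/2}$. The covariance inequality for bounded variables gives $\operatorname{var}[\sum_Q\pm n_Q]\le Cn$ for any signs, where $C$ now depends on the sum of the coefficients. Averaging over the signs, as in Rio [21], gives $\sum_Q\operatorname{var}[n_Q]\le Cn$. Chebyshev's inequality then yields $P[n_m<cn/m^d]\le Cm^{2d}/n$, which takes the place of Lemma 5.2.

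## 6. EDGE EFFECTS

In the simulations of [16], the flat-top estimator did well in the interior and lost to the local linear estimator near the edges. The next result shows that the interior is special for every choice of weights. For a fixed point $x$, write

$$\beta(w,\mathcal F):=\sup_{r\in\mathcal F}\Big|r(x)-\int_Iwr\Big|,\qquad \beta_{\min}(V,\mathcal F):=\inf_{\|w\|_2^2\le V}\beta(w,\mathcal F).$$

**Theorem 6.1.**

**(a)** *Let $x\in I_{1/4}$ and $V\ge1$. There is a kernel $L$ with $\|L\|_2^2\le CV$ such that $\beta(L,\mathcal F)\le C\beta_{\min}(V,\mathcal F)$ for every smoothness class $\mathcal F$.*

**(b)** *Let $d=1$ and $x=-1$, and let $V$ exceed a suitable absolute constant. If $L\in L^2(I)$ satisfies $\beta(L,\mathcal F)\le V\beta_{\min}(V,\mathcal F)$ for every smoothness class $\mathcal F$, then*

$$\|L\|_2^2\ge\frac{V\log V}{54\pi}.$$

At an endpoint, universality therefore costs an unbounded factor in the variance, even when a factor $V$ is conceded in the bias. We do not determine whether the factor $\log V$ is sufficient.

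## 7. TECHNICAL PROOFS

For a finite complex measure $\mu$, let $\|\mu\|$ be its total variation and let $\hat\mu(\zeta):=\int e^{i\zeta\cdot u}d\mu(u)$. Integrable functions are identified with measures. For $\zeta\in\mathbb C^d$ we write $\eta:=\operatorname{Im}\zeta$ and $|\eta|_1:=\sum_l|\eta_l|$. Matrices carry the Frobenius norm $|A|$.

**Proof of Theorem 2.1:** We first prove (2.1) with a constant that is polynomial in $\|w\|_2$, by dividing entire functions. A flat-top kernel is then used to remove this loss.

Let $b:=b_w(g)$. Extend $w$ by zero and put $w_0(u):=(2\sqrt d)^dw(x+2\sqrt d\,u)$, which is supported in the unit ball. Let

$$\Phi:=1-\hat w_0,\qquad R:=C_0(1+\|w\|_2^2)^{1/d},\qquad B:=R^d.$$

If $C_0=C_0(d)$ is large enough, then

$$R\ge10,\qquad \|w_0\|_2^2\le B,\qquad 1+\|w_0\|_1\le B,\qquad Be^{-29R}\le1/8.$$

By Plancherel's identity, for large $C_0$ there is also a real vector $\xi_0$ with

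$$|\xi_0|\le R/10,\qquad |\Phi(\xi_0)|\ge1/2. \tag{7.1}$$

Fix the following constants, which depend only on $d$:

$$p:=(2d+1)(d^2+1),\qquad s:=2(p+d+1),\qquad a:=\frac1{8(4p+s+2d)}.$$

Let $\mathcal A$ be the ball of real $d\times d$ matrices with $|A|\le a$. For $A\in\mathcal A$, let $\Lambda_A$ be the point mass $\delta_0$ minus the image of $w_0(u)\,du$ under $u\mapsto Au$. Then

$$\hat\Lambda_A(\zeta)=\Phi(A^\top\zeta),\qquad |\hat\Lambda_A(\zeta)|\le Be^{a|\eta|}.$$

For $t\in I_{7/8}$, the map $y\mapsto t+A(y-x)/(2\sqrt d)$ is a zoom. Integrating the definition of $b$ over $t$ gives

$$\Big|\int g\,d(\mu*\Lambda_A)\Big|\le b\,\|\mu\|\qquad\text{for every measure $\mu$ on } I_{7/8}. \tag{7.2}$$

Fix an infinitely differentiable probability density $\chi$ supported in $\mathcal A$, and define $\Lambda$ and $W$ by

$$\Lambda:=\int\Lambda_A\,\chi(A)\,dA=\delta_0-W.$$

Then (7.2) holds for $\Lambda$ as well. The measure $W$ is supported in $\{|u|\le a\}$, and $\|W\|,\|\Lambda\|\le B$. Moreover,

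$$\hat W(\zeta)=\int w_0(u)\,\hat\chi(\zeta u^\top)\,du.$$

For every multi-index $\gamma$ and every $j$, integration by parts gives

$$|\partial_\zeta^\gamma[\hat\chi(\zeta u^\top)]|\le C_{\gamma,j}|u|^{|\gamma|}(1+|\zeta||u|)^{-j}e^{a|\eta|},\qquad |u|\le1.$$

Taking $j$ large and applying the Cauchy–Schwarz inequality in $u$,

$$|\partial^\gamma\hat W(\zeta)|\le C_\gamma R^{d/2}(1+|\zeta|)^{-d/2-|\gamma|}e^{a|\eta|}. \tag{7.3}$$

The first lemma shows that the transforms $\hat\Lambda_A$ cannot all be too small at the same point. Let $G(\zeta)^2$ be the mean of $|\Phi(A^\top\zeta)|^2$ when $A$ is uniform on $\mathcal A$. Put

$$k:=\lceil30R\rceil,\qquad \theta(\zeta):=\min\Big\{1,\frac{a|\zeta|}{4\sqrt d\,R}\Big\}.$$

**Lemma 7.1.** *For all $\zeta\in\mathbb C^d$,*

$$G(\zeta)\ge\left[\frac{\theta(\zeta)^k\,e^{-4a|\eta|}}{8B^2(1+|\zeta|)}\right]^{d^2+1}.$$

**Proof of Lemma 7.1:** Write $\xi_0=z_0\mathbf e$, with $\mathbf e$ a real unit vector and $0\le z_0\le R/10$. The function $\Psi(z):=\Phi(z\mathbf e)$ is the Fourier transform of a real measure on $[-1,1]$ of total variation at most $B$, and $|\Psi(z_0)|\ge1/2$. We claim that for every nonzero $z\in\mathbb C$,

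$$M(z):=\max_{-1\le t\le1}|\Psi(tz)|\ge\frac{e^{-3|\operatorname{Im}z|}}{4B}\min\Big\{1,\frac{|z|}{4R}\Big\}^k. \tag{7.4}$$

Suppose first that $|z|\le R$. Let $P$ be the Taylor polynomial of $\Psi$ at $0$ of degree $k-1$. Since $4e/30<1/e$, for complex $|y|\le R$ we have

$$|\Psi(y)-P(y)|\le Be^R\Big(\frac{e|y|}{k}\Big)^k\le Be^{R-k}\Big(\frac{|y|}{4R}\Big)^k\le\frac18\Big(\frac{|y|}{4R}\Big)^k.$$

In particular $|P(z_0)|\ge3/8$. A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|+1)^k$ at any $y\in\mathbb C$. Therefore

$$\frac38\le\Big(\frac{4R}{|z|}\Big)^k\max_{-1\le t\le1}|P(tz)|.$$

Subtracting the Taylor remainder gives $M(z)\ge\frac14(|z|/4R)^k$, which implies (7.4).

Now suppose that $|z|>R$. Since $M(z)=M(-z)=M(-\bar z)$, we may assume $0\le\arg z\le\pi/2$. If $z_0$ lies on the segment $[-z,z]$, then (7.4) is immediate. Otherwise $z_0$ lies in the half disc

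$$\big\{y:\ 0<|y|<|z|,\ \ \arg z-\pi<\arg y<\arg z\big\},$$

on which $\operatorname{Im}y\le\operatorname{Im}z$. The function $\Psi(y)e^{-iy}$ is bounded by $Be^{2\operatorname{Im}z}$ on this half disc. On its diameter it is bounded by the smaller number $M(z)e^{\operatorname{Im}z}$. The harmonic measure of the semicircle at $z_0$ is at most $(4/\pi)\arctan(z_0/|z|)<1/2$. The two-constant theorem (see Ransford [20]) gives

$$\frac12\le\big(M(z)\,B\,e^{3\operatorname{Im}z}\big)^{1/2},$$

and (7.4) follows.

Given $\zeta\ne0$, choose a coordinate with $|\zeta_l|\ge|\zeta|/\sqrt d$, and let $\mathbf e_l$ be the corresponding basis vector. For $|t|\le1$, the matrix $A=at\,\mathbf e_l\mathbf e^\top$ lies in $\mathcal A$, and $\Phi(A^\top\zeta)=\Psi(ta\zeta_l)$. By (7.4),

$$M_0:=\max_{A\in\mathcal A}|\Phi(A^\top\zeta)|\ge(4B)^{-1}e^{-3a|\eta|}\theta(\zeta)^k.$$

The map $A\mapsto\Phi(A^\top\zeta)$ has Lipschitz constant at most $B|\zeta|e^{a|\eta|}$ on $\mathcal A$. Put

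$$\rho:=\frac{M_0}{2B(1+|\zeta|)e^{a|\eta|}}\le\min\{1/2,\,M_0/2\}.$$

Shrink $\mathcal A$ by the ratio $\rho$ toward a maximizing matrix. The resulting subset of $\mathcal A$ has diameter at most $\rho$ and relative volume $\rho^{d^2}$, and $|\Phi(A^\top\zeta)|\ge M_0/2\ge\rho$ on it. Hence $G\ge\rho^{1+d^2/2}\ge\rho^{1+d^2}$. □

We will use the following division theorem. It is Théorème 1 of [22] on $\mathbb C^d$, with its parameter $\alpha$ equal to $2$. The constant does not depend on the number of generators.

**Lemma 7.2** (Skoda [22]). *Let $F_0,\dots,F_J$ and $U$ be entire functions on $\mathbb C^d$, with $J\ge d$, and let $\phi$ be plurisubharmonic. Write $|F|^2=\sum_j|F_j|^2$. If*

$$\mathcal I:=\int_{\mathbb C^d}|U|^2\,|F|^{-4d-2}e^{-\phi}<\infty,$$

*then there are entire functions $H_0,\dots,H_J$ with $U=\sum_jF_jH_j$ and $\int_{\mathbb C^d}|H|^2|F|^{-4d}e^{-\phi}\le2\mathcal I$.*

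**Lemma 7.3.** *There is $C_3=C_3(d)$ such that, if $m\ge C_3R$ and $\nu$ is a measure on $I_{3/4}$ that annihilates $\mathcal P_m$, then*

$$\Big|\int g\,d\nu\Big|\le R^{C_3}\,b\,\|\nu\|.$$

**Proof of Lemma 7.3:** Assume $\|\nu\|\le1$ and $m\ge\max\{kp,\,4edR/a\}$. Since $R\ge10$, constant factors can be absorbed into powers $R^C$. Subtracting from $e^{i\zeta\cdot u}$ its Taylor polynomial in $u$, we find

$$|\hat\nu(\zeta)|\le e^{\frac34|\eta|_1}\min\Big\{1,\frac{e\sqrt d\,|\zeta|}{m}\Big\}^m\le e^{\frac34|\eta|_1}\,\theta(\zeta)^{kp}.$$

Let

$$U:=\hat\nu\,\hat W^s,\qquad \phi(\zeta):=\tfrac32|\eta|_1+2(4p+s)a|\eta|.$$

The function $\phi$ is convex, hence plurisubharmonic. We combine the bound on $\hat\nu$ with (7.3) and Lemma 7.1. The powers of $\theta$ cancel, and $sd/2\ge p+d+1$, so for $\zeta\neq0$,

$$|U|^2G^{-4d-2}e^{-\phi}\le R^C(1+|\zeta|)^{-2d-2}. \tag{7.5}$$

The integral of the right side over $\mathbb C^d$ is at most $R^C$.

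To pass to finitely many generators, fix $\delta\in(0,1)$ and a sequence $A_1,A_2,\dots$ that is equidistributed in $\mathcal A$. Put

$$F_0:=\delta,\qquad F_j:=J^{-1/2}\hat\Lambda_{A_j}\quad(1\le j\le J).$$

As $J\to\infty$, $|F|^2\to\delta^2+G^2$ pointwise. Also $|F|\ge\delta$, and $|U|^2e^{-\phi}$ is integrable by (7.3). By dominated convergence and (7.5), we have $\mathcal I\le R^C$ for all large $J$, with $C$ independent of $\delta$.

Fix such a $J\ge d$ and apply Lemma 7.2. We have $|F|\le2Be^{a|\eta|}$, and the choice of $a$ gives $\phi+4da|\eta|\le\frac74|\eta|_1$. Thus

$$\int_{\mathbb C^d}|H|^2e^{-\frac74|\eta|_1}\le R^C.$$

The subharmonic function $|H|^2$ is at most its mean over any unit ball centered at the point in question. It follows that

$$|H(\zeta)|\le R^Ce^{\frac78|\eta|_1},\qquad \int_{\mathbb R^d}|H|^2\le R^C.$$

By the Paley–Wiener–Schwartz theorem (Hörmander [12], Theorem 7.3.1) and Plancherel's identity, $H_j=\hat\mu_j$ for functions $\mu_j$ supported in $I_{7/8}$ with $\sum_j\|\mu_j\|_2^2\le R^C$. The identity $U=\sum_jF_jH_j$ now reads

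$$\nu*W^{*s}=\delta\mu_0+J^{-1/2}\sum_{j=1}^J\mu_j*\Lambda_{A_j}.$$

By (7.2) and the Cauchy–Schwarz inequality,

$$\Big|\int g\,d(\nu*W^{*s})\Big|\le R^C\Big(\delta\sup_I|g|+b\Big).$$

We may let $\delta\to0$. Finally,

$$\nu-\nu*W^{*s}=\sum_{j=0}^{s-1}(\nu*W^{*j})*\Lambda.$$

Each $\nu*W^{*j}$ in this sum is supported in $I_{7/8}$, because $sa\le1/8$. By (7.2), the sum contributes at most $sB^sb$. □

We return to the proof of the theorem. Let $K$ be a fixed flat-top kernel on $\mathbb R^d$ whose Fourier transform $\lambda$ is infinitely differentiable, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Write $K_h(u)=h^{-d}K(u/h)$. By (7.3) we can take $h=c/R\le1/R$ so that $|\hat W(\xi)|\le1/2$ for all real $|\xi|\ge1/h$. Define

$$q(\xi):=\big(1-\lambda(\xi)\big)\frac{\hat W(\xi/h)}{1-\hat W(\xi/h)},\qquad \xi\in\mathbb R^d,$$

with $q=0$ on the unit ball. By (7.3), $|\partial^\gamma q(\xi)|\le C_\gamma(1+|\xi|)^{-d/2-|\gamma|}$, uniformly in $w$.

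Split $q=\sum_{j\ge0}q_j$, where $q_0=q\lambda$ and $q_j=q\,[\lambda(2^{-j}\cdot)-\lambda(2^{1-j}\cdot)]$ for $j\ge1$. Each $q_j$ is supported in $\{|\xi|\le2^{j+1}\}$ and satisfies $|\partial^\gamma q_j|\le C_\gamma2^{-jd/2-j|\gamma|}$. For every $M$, its inverse Fourier transform is therefore bounded by

$$C_M\,2^{-jd/2}\,2^{jd}(1+2^j|u|)^{-M}.$$

Summing over $j$ shows that $q=\hat Z$ for a function $Z$ with $\int(1+|u|)^M|Z(u)|\,du\le C_M$ for every $M$.

The measure $\kappa:=\delta_0-K_h+Z_h$ has Fourier transform $(1-\lambda(h\xi))/(1-\hat W(\xi))$, read as $0$ for $|\xi|\le1/h$. Hence

$$\kappa*\Lambda=\delta_0-K_h,\qquad \int(1+|u|/h)^M\,d|\kappa|(u)\le C_M. \tag{7.6}$$

Let $\kappa_0$ be the restriction of $\kappa$ to $\{|u|\le1/8\}$.

Take $m\ge\max\{C_3R,\ e^2\sqrt d/h\}$, and let $\nu$ be a measure on $I_{1/2}$ that annihilates $\mathcal P_m$ and has $\|\nu\|\le1$. By (7.6),

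$$\nu':=\nu-\nu*\kappa_0*\Lambda=\nu*K_h+\nu*(\kappa-\kappa_0)*\Lambda. \tag{7.7}$$

The first expression shows that $\nu'$ is supported in $I_{3/4}$ and annihilates $\mathcal P_m$. The second shows that it is small. Indeed, its last term has total variation at most $C_Mh^MB$. For the other term, we expand $K_h(y-u)$ in powers of $u$ and use Bernstein's inequality $\|(u\cdot\nabla)^mK_h\|_1\le(2|u|/h)^m\|K\|_1$. This gives

$$\|\nu*K_h\|\le\frac{(\sqrt d/h)^m}{m!}\|K\|_1\le e^{-m}\|K\|_1.$$

Choosing $M\ge C_3+d$, and noting that $m\ge R$, we obtain $\|\nu'\|\le CR^{-C_3}$. By (7.2) and Lemma 7.3,

$$\Big|\int g\,d\nu\Big|\le b\,\|\kappa_0\|+R^{C_3}\,b\,\|\nu'\|\le Cb.$$

By the Hahn–Banach and Riesz theorems, the supremum of the left side over all such $\nu$ is $\mathcal E_m(g)$. □

**Proof of Corollary 2.1:** The set $\mathcal D:=\mathcal F-\mathcal F$ is a symmetric smoothness class. The expression $g(x)-\int wg$ is affine in each of $g$ and $w$. It is weakly continuous in $w$ on the weakly compact ball $\|w\|_2^2\le V$. By the minimax theorem of Fan [9] and (2.2),

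$$\min_{\|w\|_2^2\le V}\ \sup_{g\in\mathcal D}\Big[g(x)-\int wg\Big]=\sup_{g\in\mathcal D}\big[g(x)-\sqrt V\|g\|_2\big]\le b.$$

For a minimizing $w$, symmetry and invariance under zooms give $b_w(g)\le b$ for all $g\in\mathcal D$. If $r\in\mathcal F$, then the constant function $r(x)$ belongs to $\mathcal F$, so $r-r(x)\in\mathcal D$. Theorem 2.1 gives $\mathcal E_m(r)=\mathcal E_m(r-r(x))\le Cb$. □

**Proof of Lemma 3.1:** We first show that for $P\in\mathcal P_m$ and $x\in I_{1/4}$,

$$|P(x)|\le2(100\sqrt d)^d\Big(\sum_Q\pi_Q(x)\bar P_Q^{\,2}\Big)^{1/2}. \tag{7.8}$$

Assume $P(x)\ne0$. The function

$$D(t):=\frac{\sin((2m+1)\arcsin t)}{(2m+1)t}$$

is a polynomial of degree $2m$, with $D(0)=1$ and $|D(t)|\le2/(1+m|t|)$ on $[-1,1]$. For $y\in I$, put

$$S(y):=P(x+y/4)\prod_{l=1}^dD(y_l)\,(1-y_l^2)^{3m}.$$

Let $|S|$ attain its maximum $S^*$ over $I$ at $y^*$. Then $S^*\ge|S(0)|=|P(x)|$.

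As in the theory of weighted polynomials (Mhaskar and Saff [18]), the last factor keeps $y^*$ away from the boundary. Along a coordinate line through $y^*$ we have $S=S_1(t)(1-t^2)^{3m}$, where $\deg S_1\le3m$. On $[-1/2,1/2]$, $|S_1|\le(4/3)^{3m}S^*$. Chebyshev's growth bound then gives $|S_1|\le(16/3)^{3m}S^*$ on $[-1,1]$. For $|t|\ge15/16$ it follows that $|S|\le(31/48)^{3m}S^*<S^*$. Hence $y^*\in I_{15/16}$.

The degree of $S$ in each variable is at most $9m$, so Bernstein's inequality gives $|\partial_lS|\le37mS^*$ on $I_{31/32}$. Let $Q$ be the cell containing $x+y^*/4$. In the variable $y$ its side is $1/(75dm)$, so $|S|\ge S^*/2$ throughout $Q$.

For $u=x+y/4\in Q$ we have $1+m|z_{Q,l}-x_l|\le2(1+m|y_l|)$, and therefore

$$|P(x)|\le2|S(y)|\le2\cdot4^d\,\omega_Q(x)^{1/2}\,|P(u)|.$$

In particular $P$ has constant sign on $Q$, and $P(u)$ can be replaced by $\bar P_Q$. Comparison with an integral gives $\sum_Q\omega_Q(x)\le(1+600d)^d$, and (7.8) follows.

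If all the $\bar P_Q$ vanish, then by (7.8) $P$ vanishes on $I_{1/4}$, so $P=0$. Thus (3.1) has a unique solution, which is linear in the responses. For any $P\in\mathcal P_m$, the vector of cell means of $\hat P_x-P$ is an orthogonal projection of $(\bar Y_Q-\bar P_Q)_Q$, for the weights $\pi_Q(x)$. Applying (7.8) to $\hat P_x-P$ gives

$$|\hat r_m(x)-P(x)|\le2(100\sqrt d)^d\Big(\sum_Q\pi_Q(x)(\bar Y_Q-\bar P_Q)^2\Big)^{1/2}. \tag{7.9}$$

We have $|\bar Y_Q-\bar P_Q|\le\sup_{I_{1/2}}|r-P|+|\bar\epsilon_Q|$. Adding $|P(x)-r(x)|$ and taking the infimum over $P$ proves (3.2). □

**Proof of Lemma 4.1:** By linearity, the conditional mean of $\hat r_m(x)$ is the estimator computed from noiseless data. The bias bound is then (3.2) with $\epsilon_i=0$. The centered estimator is the one computed from the errors alone, so (3.2) with $r=0$ bounds the variance by $C_1^2\sigma^2/n_m$. It remains to apply Lemma 5.2, proved below, with $\ell=1$. □

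**Proof of Theorem 4.1:** Let $g=r_1-r_0$ with $r_0,r_1\in\mathcal F$. Since $E\sum_ig(X_i)^2\le nf_1\|g\|_2^2$, the given set of designs contains one for which

$$\sum_ig(X_i)^2\le2nf_1\|g\|_2^2.$$

Fix this design. Following Low [15] (see also [6]), we apply the Cramér–Rao inequality along the segment $r_0+tg$, $0\le t\le1$, which lies in $\mathcal F$. The Fisher information for $t$ is $\sum_ig(X_i)^2/\sigma^2$, so

$$\big|E_{r_1}[T\,|\,\mathbf X]-E_{r_0}[T\,|\,\mathbf X]\big|\le\big(2nf_1v/\sigma^2\big)^{1/2}\|g\|_2.$$

The left side is at least $g(x)-2b$. Thus (2.2) holds with $2b$ in place of $b$ and $V=2nf_1v/\sigma^2$. Since $1+V\le(1+2f_1)nv/\sigma^2$, Corollary 2.1 gives $\mathcal E_m(\mathcal F)\le Cb$ when $C_2$ is large enough. Since $m^d\le Cnv/\sigma^2$, Lemma 4.1 gives (4.1). □

**Proof of Lemma 5.1:** For a cell $Q$ and real $z$, Assumption 3 and successive conditioning give

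$$E\exp\Big(\sum_{i=1}^n\big(z\epsilon_i-z^2\sigma^2/2\big)1_{[X_i\in Q]}\Big)\le1.$$

Taking $z=\pm t/\sigma^2$ and using Markov's inequality, we get, for all $k,t>0$,

$$P\big[n_Q\ge k,\ |\bar\epsilon_Q|\ge t\big]\le2\exp\big(-kt^2/(2\sigma^2)\big). \tag{7.10}$$

For $j\ge1$, consider the dyadic $m$ whose partitions have fewer than $2^j$ cells. Together they have at most $2^{j+1}$ cells. Apply (7.10) to each of these cells with

$$k=n2^{-j},\qquad t^2=\frac{2^{j+1}\sigma^2}{n}\log\frac{2\cdot4^{j+1}}{\alpha}.$$

The sum of the resulting probabilities, over all cells and all $j$, is at most $\alpha/2$. We work outside these events.

For $m\in\mathcal M$, choose $j\ge1$ with $n2^{-j}<n_m\le n2^{1-j}$. The partition has at most $n/n_m<2^j$ cells, and $2^j\le2n/n_m$. Hence $\max_Q|\bar\epsilon_Q|\le t_m$, and by (3.2),

$$\|\hat r_m-r\|_*\le C_1[\mathcal E_m(r)+t_m]\qquad\text{for all } m\in\mathcal M.$$

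On $\mathcal M$, $\mathcal E_m(r)$ is nonincreasing and $t_m$ is nondecreasing. Therefore $\Gamma(m)\le2C_1[\mathcal E_m(r)+t_m]$. The definition of $\Gamma$ also gives

$$\|\hat r_{\hat m}-\hat r_m\|_*\le\Gamma(\hat m)+\Gamma(m)\le2\Gamma(m).$$

The triangle inequality completes the proof. □

**Proof of Lemma 5.2:** The case $n<\ell$ is covered by the choice of constants. Otherwise put $\mu:=\lfloor n/\ell\rfloor f_0N^{-d}\ge cn/m^d$. Counting only the visits at times $\ell,2\ell,\dots$ and conditioning successively,

$$E\,e^{-n_Q}\le\exp\big(-(1-e^{-1})\mu\big).$$

Thus $P[n_Q\le\mu/2]\le e^{-\mu/8}$. Now sum over the $N^d$ cells. □

**Proof of Theorem 5.1:** We start with the upper bound. The condition on $\psi_n(\mathcal F)$ ensures that the minimizing $m$ satisfies $m^d\log(2m)\le c^2n$. If $c$ is small, Lemma 5.2 gives a number $k\ge n/(Cm^d)$ with $P[n_m<k]\le\alpha/2$. Integrating (7.10),

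$$E\Big[1_{[n_m\ge k]}\sum_Q\pi_Q(x)\,\bar\epsilon_Q^{\,2}\Big]\le4\sigma^2/k.$$

The upper bound follows from Markov's inequality and (3.2).

For the lower bound, Assumption 5 and the chain rule for Kullback–Leibler divergence give

$$\mathrm{KL}(P_{r_1},P_{r_0})=\frac1{2\sigma^2}\sum_{i=1}^nE_{r_1}\big[(r_1-r_0)^2(X_i)\big]\le\frac{nf_1}{2\sigma^2}\|r_1-r_0\|_2^2. \tag{7.11}$$

Suppose that some estimator attains accuracy $\rho$ in the definition of $\mathcal R_n(\mathcal F,x)$, and put $\delta:=\sigma/(2\sqrt{nf_1})$. If $\|r_1-r_0\|_2\le\delta$, Pinsker's inequality (see Tsybakov [25]) bounds the total variation distance between the two laws by $1/4$. If also $r_1(x)-r_0(x)>2\rho$, the estimator would show this distance to be at least $1-2\alpha\ge1/2$, which is impossible.

Thus $g(x)\le2\rho$ for all $g\in\mathcal F-\mathcal F$ with $\|g\|_2\le\delta$. Applying this to a constant function and using nondegeneracy, we get

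$$\rho\ge c\sigma/\sqrt n. \tag{7.12}$$

Since $\mathcal F-\mathcal F$ is convex and contains $0$, rescaling shows that $g(x)\le2\rho+(2\rho/\delta)\|g\|_2$ for all of its members. By Corollary 2.1 and (7.12), there is an $m$ with

$$\mathcal E_m(\mathcal F)\le C\rho,\qquad m^d\le Cn\rho^2/\sigma^2.$$

Hence $\psi_n(\mathcal F)\le C\rho$. □

**Proof of Theorem 5.2:** Let $m_0$ be the minimizer in $\psi_n^*(\mathcal F)$, and let $m$ be the power of two in $[m_0,2m_0)$. The condition on $\psi_n^*(\mathcal F)$ makes $m^d\log(2m)/n$ small. By Lemma 5.2, $n_m\ge cn/m^d$ with probability at least $1-\alpha/2$. On this event $m\in\mathcal M$ and $t_m\le C\sigma\sqrt{m^d\log(2m)/n}$. Lemma 5.1 now gives (5.2).

For the lower bound, suppose that some estimator attains accuracy $\rho$ in the definition of $\mathcal R_n^*(\mathcal F)$. It then attains the same accuracy at $x=0$, so $\tau:=\rho\sqrt n/\sigma\ge c$ by (7.12). Put

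$$\delta^2:=\frac{\sigma^2\log(e+\tau)}{2^{d+1}f_1n}.$$

We claim that, for a sufficiently large constant $C_4\ge4$, every $g\in\mathcal F$ with $\|g\|_2\le\delta$ satisfies $g(0)<C_4\rho$.

Suppose not. After scaling $g$ down we may assume $g(0)=C_4\rho$. For $t\in I_{1/4}$, the function $g_t(u):=g((u-t)/2)$ belongs to $\mathcal F$ and has $\|g_t\|_2^2\le2^d\delta^2$. By (7.11),

$$\mathrm{KL}(P_{g_t},P_0)\le\tfrac14\log(e+\tau).$$

The set $S:=\{u\in I_{1/2}:|g(u/2)|\ge C_4\rho/2\}$ has measure at most $2^{d+2}\delta^2/(C_4\rho)^2$. Let $M:=\lceil16(e+\tau)\rceil$. Since $\tau\ge c$, we have $\rho^2/\delta^2\ge c(e+\tau)$, so $M|S|<|I_{1/4}|$ when $C_4$ is large.

We can therefore choose $t_1,\dots,t_M\in I_{1/4}$ one after another so that $t_j-t_i\notin S$ whenever $i<j$. Evaluation at $t_j$ gives

$$\|g_{t_j}-g_{t_i}\|_*>C_4\rho/2\ge2\rho.$$

The estimator thus distinguishes these $M$ functions with error probability at most $\alpha\le1/4$. By Fano's inequality, the error probability is at least

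$$1-\frac{\frac14\log(e+\tau)+\log2}{\log M}\ge\frac12.$$

This contradiction proves the claim.

Since $\mathcal F-\mathcal F=2\mathcal F$, the claim and rescaling give (2.2) at $x=0$, with $b=2C_4\rho$ and $\sqrt V=C_4\rho/\delta$. By Corollary 2.1 there is an $m$ with

$$\mathcal E_m(\mathcal F)\le C\rho,\qquad m^d\le C\tau^2/\log(e+\tau).$$

Then $m^d\log(2m)\le C\tau^2$, and so $\psi_n^*(\mathcal F)\le C\rho$. □

**Proof of Theorem 6.1:** For part (a), let $m$ be the least integer allowed in (2.1) when $\|w\|_2^2=V$. The proof of Lemma 3.1 used only the fact that $\bar g_Q$ is the mean of $g$ under some probability measure on $Q$. Take this measure to be uniform, and replace $\bar Y_Q$ by $\bar r_Q$ in (3.1). The resulting linear functional has the form $\int Lr$.

By (7.9) with $P=0$, we have $|\int Lr|\le CN^{d/2}\|r\|_2$, so $\|L\|_2^2\le CV$. By (3.2) and Theorem 2.1, for any $w$ with $\|w\|_2^2\le V$,

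$$\beta(L,\mathcal F)\le C_1\mathcal E_m(\mathcal F)\le C\sup_{r\in\mathcal F}b_w(r)\le C\beta(w,\mathcal F).$$

For part (b), translate so that $I=[0,2]$ and $x=0$. For $\xi\in S:=[V^{1/2},V^{3/4}]$, let $\mathcal F_\xi$ be the convex hull of the functions $\cos(\xi'u+\theta)$ with $|\xi'|\le\xi$ and $\theta$ real. This is a smoothness class. Put

$$k:=\lfloor V/(e^2\xi)\rfloor,\qquad \delta:=k^2/V\le1.$$

Let $w$ be the polynomial in $\mathcal P_k$ that represents evaluation at $0$ on $\mathcal P_k\subset L^2[0,\delta]$, extended by zero outside $[0,\delta]$. Expanding in Legendre polynomials gives

$$\|w\|_2^2=\sum_{j<k}(2j+1)/\delta=V,$$

and hence $\|w\|_1\le k$. By Taylor's theorem,

$$\beta_{\min}(V,\mathcal F_\xi)\le k\,\frac{(\xi\delta)^k}{k!}\le ke^{-k}.$$

Taking the supremum over the phase $\theta$, we obtain, for large $V$ and all $\xi\in S$,

$$|1-\hat L(\xi)|\le\beta(L,\mathcal F_\xi)\le Vke^{-k}\le\exp\big(-V/(8\xi)\big).$$

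The function $H:=(1-\hat L)\exp(\hat L)$ is entire. It is bounded in the upper half plane, because $L$ is supported in $[0,2]$. On the real line $\log|H|\le|\hat L|^2/2$, and on $S$ we have $\log|H(\xi)|\le-V/(9\xi)$ for large $V$.

The Cauchy–Schwarz inequality gives $|\hat L(iy)|^2\le\|L\|_2^2/(2y)$ for $y>0$. Since $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$, it follows that $\log|H(iy)|\ge-\|L\|_2^2/(2y)$ for large $y$. The subharmonic function $\log|H|$ is at most the Poisson integral of its boundary values, so

$$-\frac\pi2\|L\|_2^2\le\int_{-\infty}^\infty\frac{y^2}{\xi^2+y^2}\log|H(\xi)|\,d\xi\le\pi\|L\|_2^2-\int_S\frac{y^2}{\xi^2+y^2}\,\frac V{9\xi}\,d\xi.$$

As $y\to\infty$, the last integral tends to $(V\log V)/36$. This gives $\|L\|_2^2\ge(V\log V)/(54\pi)$. □
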